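# Matching Query and Regret Rates for Learning Security Games from Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A security agency has too few patrols to cover every site, and it does not know how its adversary values the sites. It can learn by committing to a coverage plan and observing which site is attacked. For $n$ targets and attacker utilities with slopes between $-C$ and $-1/C$, the best known algorithm finds the optimal plan to accuracy $\delta$ with $O(n\log(Cn/\delta))$ such queries. The best known lower bound is $\Omega(n\log(1/\delta)/\log n)$. We improve both bounds and show that the exact order is $n\log(C/\delta)$. For fixed $C$, we then determine the query complexity and the minimax regret under every concave modulus of continuity of the attacker's slopes. In the classical model of affine utilities, the query complexity is $\Theta(n+n\log(1/\delta)/\log n)$, and the regret over $T$ rounds is $\Theta(n+n\log(\log T/\log n))$. Without regularity, the regret is $\Theta(n\log(eT/n))$. The algorithms are deterministic, and the lower bounds hold for all randomized algorithms.

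## 1 Introduction

Airports, ports and wildlife reserves are protected by randomized patrols, which an adversary can study before choosing where to strike (Tambe, 2011). As a running example, a ranger service divides its patrols among $n$ areas, and a poacher enters the area that is most attractive given its chance of being patrolled. If the poacher's utilities are known, the best plan is a water-filling allocation: the most attractive areas are brought down to a common level until the patrols run out (Kiekintveld et al., 2009). In practice the rangers see only where the poacher goes.

*Learning from best responses* asks how many such observations are needed. Letchford, Conitzer and Munagala (2009) posed the question for general Stackelberg games. For security games with affine utilities, Blum, Haghtalab and Procaccia (2014) gave a bound polynomial in $n$, and Peng et al. (2019) made it cubic. Haghtalab, Lykouris, Nietert and Wei (2022), henceforth HLNW, allowed arbitrary monotone utilities with bounded slopes. Their algorithm Clinch uses $O(n\log(Cn/\delta))$ queries. They also proved a lower bound of $\Omega(n\log(1/\delta)/\log n)$, from the fact that an answer has only $n$ possible values. Running Clinch and then committing to its output gives regret $O(n\log(nT))$ for fixed $C$.

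These results leave two questions. First, can a learner use all $\log n$ bits of an answer, or is one bit per query the true limit? Second, is logarithmic regret necessary? For posted prices, the one-dimensional relative of this problem, the optimal regret is only $\log\log T$ (Kleinberg and Leighton, 2003). We answer both questions.

**Reading the rates.** Let $\omega(r)$ bound how much an attacker's slope can vary over an interval of length $r$, and put
$$
J_\omega(\delta):=\int_\delta^1\frac{dr}{r\,\log(e+1/\omega(r))},
$$
with $J_\omega=0$ when $\omega\equiv0$. The query complexity and the regret are of order
$$
n\Big\{1+J_\omega(\delta)+\frac{\log(1/\delta)}{\log n}\Big\}
\qquad\text{and}\qquad
n\Big\{1+J_\omega(n/T)+\log\frac{\log T}{\log n}\Big\}.
$$
The first term pays for discovering the targets, and the last reflects the information in the answers. The middle term is the new one. It counts how often extrapolation from earlier observations fails, and each failure costs order $n$.

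| Attacker utilities | Queries | Regret |
|---|---|---|
| Bounded slopes only | $n\log(1/\delta)$ | $n\log(eT/n)$ |
| Hölder derivative, fixed exponent | $n\log\log(1/\delta)+\dfrac{n\log(1/\delta)}{\log n}$ | $n+n\log\log(eT/n)$ |
| Affine | $n+\dfrac{n\log(1/\delta)}{\log n}$ | $n+n\log\dfrac{\log T}{\log n}$ |

**Contributions.**

1. **Exact query complexity (Theorems 1 and 2).** In the model of HLNW the query complexity is $\Theta(n\log(C/\delta))$, with universal constants.
2. **Rates under every modulus (Theorem 3 and Proposition 4).** One refinement procedure is optimal for all $\omega$. For affine utilities it saves a factor of order $\log n$ over the bound for Clinch.
3. **Minimax regret (Theorem 5).** The same procedure has optimal regret. For smooth or affine utilities, the dependence on the horizon falls from $\log T$ to $\log\log T$. For general utilities, $\log T$ is necessary.

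**From rates to probing rules.** The optimal learner raises the coverage of one target in many small steps and extrapolates the coverage of the others from below. The moment at which another target is attacked then gives a precise measurement of that target's requirement.

**Scope.** We study one myopic attacker who responds exactly. Multiple attacker types (Balcan et al., 2015; Bollini et al., 2026) and quantal responses (Zhang, 2026) give different feedback and are not covered. The proofs are in the appendices and do not rely on results from the cited papers.

## 2 Setup

**Targets and coverage.** There are $n\ge3$ targets. The defender chooses $x$ from a known nonempty compact convex set $X\subseteq[0,1]^n$. The set is downward closed: $0\le x'\le x\in X$ implies $x'\in X$. Vector inequalities and positive parts are coordinatewise. The standard example, with $R$ identical resources, is
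$$
X_R:=\Big\{x\in[0,1]^n:\sum_ix_i\le R\Big\}.
$$

**Attacker.** Fix a known $C\ge4$. Target $i$ has an unknown utility $v_i:[0,1]\to[0,1]$ whose secant slopes lie in $[-C,-1/C]$. A query $x\in X$ is answered by a target attaining $V(x):=\max_iv_i(x_i)$. The value $V(x)$ is not observed. The upper bounds allow arbitrary tie-breaking, and the lower bounds break ties by smallest index.

**Regularity.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,C]$ for which $\omega(r)/r$ is nonincreasing. This includes every nondecreasing concave function with that range. The utilities have modulus $\omega$ if any two secant slopes of $v_i$ within an interval of length $r$ differ by at most $\omega(r)$. The learner knows $\omega$. The choice $\omega\equiv C$ imposes no restriction, and $\omega\equiv0$ gives affine utilities.

**Estimand.** Extend each $v_i$ to $\mathbb R$ with slope $-1$ outside $[0,1]$. The coverage that holds target $i$ to utility at most $w$ is $d_i(w):=(v_i^{-1}(w))_+$. Thus $V(x)\le w$ if and only if $x\ge d(w)$. With $w^\star:=\min_XV$, downward closure gives
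$$
d(w)\in X\iff w\ge w^\star. \tag{1}
$$
The optimal plan is $x^\star:=d(w^\star)$, the conservative equilibrium strategy of HLNW.

Let $Q_\omega(\delta)$ be the least $q$ such that, for every $X$, some randomized $q$-query algorithm finds $\hat x$ with $\|\hat x-x^\star\|_\infty\le\delta$, with probability at least $2/3$, for all utilities of modulus $\omega$. Write $Q(\delta)$ when $\omega\equiv C$. Throughout, $0<\delta\le1/16$ and logarithms are natural.

**Regret.** The defender has known nondecreasing $C$-Lipschitz payoffs $u_i:[0,1]\to[0,1]$. Call $i$ *active* if $v_i(0)\ge w^\star$. Inactive targets have $x_i^\star=0$.

If $y$ answers $x$, then $v_y(x_y)\ge w^\star$, so $y$ is active and $x_y\le x_y^\star$. Every active target is a best response to $x^\star$. The Stackelberg value is therefore
$$
\mathrm{OPT}=\max_{i\text{ active}}u_i(x_i^\star).
$$
A round with query $x$ and answer $y$ has regret $\mathrm{OPT}-u_y(x_y)\ge0$.

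For the regret results only, we make a width assumption as in HLNW: every active target has $x_i^\star\ge W$, for a known $W\in(0,1/4]$. It ensures that $\mathrm{OPT}$ can be approached under any tie-breaking. Let $\mathcal R_\omega(T)$ be the minimax expected total regret over $T\ge n$ rounds, in the worst case over $X$ and $u$.

## 3 Cutting Protocol and Upper Bound

The factor $n$ inside the logarithm in the bound for Clinch can be removed. Clinch uses the inequality $x_y\le x_y^\star$ as a cut, and it queries centroids in order to shrink a volume. Algorithm 1 of Appendix A keeps this cut and the final bisection of HLNW, and makes three changes:

- It queries the Nash bargaining point (Nash, 1950) of the remaining region.
- It cuts slightly deeper than the answer justifies.
- It identifies its best past query by pairwise comparisons.

**Theorem 1 (Upper bound).** *For every $X$, Algorithm 1 returns $\hat x$ with $\|\hat x-x^\star\|_\infty\le\delta$ after at most $3n\log(2C^2/\delta)$ queries.*

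**Interpretation.** The deeper cut guarantees progress even when the remaining region is thin in the direction of the attacked target. When that region becomes empty, some past query must have been nearly optimal. The proof is in Appendix B.1.

## 4 Matching Lower Bound

No algorithm improves on Theorem 1 by more than a constant factor.

**Theorem 2 (Matching lower bound).** *There is a universal $c>0$ such that*
$$
Q(\delta)\ge c\,n\log(C/\delta).
$$
*For $C=4$, a bound of this order already holds on $X_R$ with $R=\lfloor(n-1)/2\rfloor$. With a single resource and $\delta\le1/(6n)$, at least $c\,n\log(1/(n\delta))$ queries are needed.*

**Interpretation.** The hard instance hides order $n$ independent signs at each of a sequence of utility levels approaching $w^\star$. The signs at one level have no effect on the answers until the defender holds the attacker below that level. The budget makes this impossible until half of the signs at the previous level are known. The learner therefore faces one layer of binary unknowns at a time, and a best response exposes at most two of them on average. The proof is in Appendices C.1–C.3.

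## 5 Regular Utilities and Multi-Phase Refinement

Regularity lets a learner extrapolate across many scales at once, and $J_\omega$ measures how far.

**Theorem 3 (Query complexity under a modulus).** *For every modulus $\omega$,*
$$
Q_\omega(\delta)\asymp n\Big\{1+J_\omega(\delta)+\frac{\log(1/\delta)}{\log n}\Big\},
$$
*with constants depending only on $C$. The upper bound accesses $X$ only through membership tests. The lower bound holds on $X_R$ with $R=\lfloor(n-1)/2\rfloor$.*

The upper bound repeats a single refinement phase. Call $z\ge0$ a *$g$-bracket* if $z\le x^\star\le z+g\mathbf 1$, and put $L:=C^2$.

**Proposition 4 (One refinement phase).** *Let $z$ be a $g$-bracket and let $0<\theta\le1/2$. Let $j$ be a target that is a best response to $x=0$ or satisfies $z_j\ge Lg$. Algorithm 2 returns a $\theta g$-bracket. All its queries have $x_j\ge z_j-Lg$. Target $j$ answers $O_C(\theta^{-2})$ of them, and each other target answers $O_C(1+\omega(g)/\theta)$.*

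**Interpretation.** The $\theta^{-2}$ small steps are shared by all targets. A phase with $O(n)$ queries can therefore shrink the error by a factor of order $\max\{\omega(g),n^{-1/2}\}$.

Shrinking the step between phases is the scaling method of resource allocation (Hochbaum, 1994), and correcting an extrapolation is the principle of predictive quantization (Gersho and Gray, 1992). Here the step is much smaller than the safety margin added after an attack. Two attacks on a target then determine its slope to within $O_C(\theta+\omega(g))$. The proofs are in Appendices B.2, B.3 and C.3.

## 6 Regret and the Price of Nonlinearity

Affine or smooth utilities permit regret doubly logarithmic in $T$, and general utilities do not.

**Theorem 5 (Minimax regret).** *For every modulus $\omega$ and every $T\ge n$,*
$$
\mathcal R_\omega(T)\asymp n\Big\{1+J_\omega(n/T)+\log\frac{\log T}{\log n}\Big\},
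$$
*with constants depending only on $C$ and $W$. The lower bound holds on $X_R$ with $R=\lfloor(n-1)/2\rfloor$.*

**Interpretation.** If $j$ is the target that the defender would prefer to see attacked, each round answered by $j$ costs only $O(g)$. A phase can then afford $n/g$ small steps. This trade of many cheap rounds against few expensive ones is due to Kleinberg and Leighton (2003). In a security game it helps only as far as extrapolation is reliable, because protecting one target against extrapolation error takes coverage from the others. The proof is in Appendices B.3 and C.4.

## 7 Discussion

The gap between the earlier bounds reflected two different problems. For affine utilities, the counting bound is correct up to an additive term of order $n$. For general monotone utilities, the budget hides the finer scales and the counting bound cannot be reached.

Three questions remain open. The constants in Theorems 3 and 5 are polynomial in $C$, and we do not know their optimal dependence on it. Algorithm 2 uses a known modulus, and we do not know the cost of adapting to an unknown one. Finally, HLNW also treat attackers who plan ahead, and our upper bounds do not cover that setting.

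---

# Supplementary Material

## A Algorithms

**Algorithm 1 (Bargaining cuts).** Put $\varepsilon=\delta/(2C^2)$ and $z=0$.

1. *Cut.* While $z\in X$, query the maximizer $x$ of $\sum_i\log(x_i-z_i+\varepsilon)$ over $\{x\in X:x\ge z\}$. If the answer is $y$, store $x^{(y)}\leftarrow x$ and set $z_y\leftarrow x_y+\varepsilon$.
2. *Compare.* While two stored points $x,x'$ remain, query their coordinatewise minimum. If the answer $y$ has $x_y\le x'_y$, discard $x$. Otherwise discard $x'$. Let $x^{(j)}$ be the survivor.
3. *Bisect.* Set $\hat x_j=x^{(j)}_j$. For each $i\ne j$, bisect $[0,x_i^{(j)}]$ as follows. Query $x^{(j)}$ with coordinate $i$ replaced by the midpoint. Keep the upper half if the answer is $i$, and the lower half otherwise. After $\lceil\log_2(1/\varepsilon)\rceil$ steps, take $\hat x_i$ in the remaining interval.

**Algorithm 2 (Refinement phase).** Given $(z,g,j,\theta)$, put
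$$
\mu=\frac{\theta g}{3L^2},\qquad \tau=\frac{\theta\mu}{L},\qquad \eta=4C^7\omega(g),\qquad p_0=(z_j-Lg)_+ .
$$
The *position* $p$ starts at $p_0$. Each $i\ne j$ has an affine coverage rule $c_i$, initially the constant $z_i$.

1. Set $x_j=p$ and $x_i=c_i(p)$ for $i\ne j$. If $x\notin X$, return $(x-3\mu\mathbf 1)_+$. Otherwise query $x$.
2. If the answer is $j$, increase $p$ by $\tau$ and go to step 1.
3. If the answer is $i\neq j$, *record* $(p,x_i)$ for $i$. If this is the first record for $i$, put $\lambda=0$. Otherwise, with previous record $(p',x_i')$, put
$$
\lambda=\Big(\frac{x_i-x_i'-L\tau}{p-p'}-\eta\Big)_+ .
$$
Replace $c_i$ by the line of slope $\lambda$ through $(p,x_i+\mu)$, and go to step 1.

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

*Step 1 (number of cuts).* For $z\in X$, let $\Phi(z)$ be the maximum in step 1. It lies between $n\log\varepsilon$ and $n\log(1+\varepsilon)$. Let $x$ be the maximizer and put $a_i=x_i-z_i+\varepsilon$. By first-order optimality on a convex set, every $x'\in X$ with $x'\ge z$ satisfies
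$$
\sum_i\frac{x_i'-z_i+\varepsilon}{a_i}\le n .
$$
The update adds exactly $a_y$ to $z_y$. With the updated vector $z'$ in place of $z$, the sum is therefore at most $n-1$. If $z'\in X$, the AM–GM inequality gives
$$
\Phi(z')\le\Phi(z)+n\log(1-1/n)\le\Phi(z)-1 .
$$
Hence step 1 makes at most $1+n\log(1+1/\varepsilon)$ queries.

*Step 2 (a stored point is nearly optimal).* Let $w\ge w^\star$ be the least value of $V$ over the stored points. If $z_i>0$, then $v_i(z_i-\varepsilon)=V(x^{(i)})\ge w$, so $v_i(z_i)\ge w-C\varepsilon$. Thus $z\le d(w-C\varepsilon)$. Since $z\notin X$, downward closure and (1) give $w-C\varepsilon<w^\star$. It follows that $\|d(w)-x^\star\|_\infty\le C^2\varepsilon$.

*Step 3 (comparison).* The coordinatewise minimum of $x$ and $x'$ is feasible and has value $\max\{V(x),V(x')\}$. If its answer $y$ has $x_y\le x_y'$, then $V(x)\ge v_y(x_y)\ge V(x')$. The other case is symmetric. So the survivor satisfies $v_j(x_j^{(j)})=V(x^{(j)})=w$, and $\hat x_j=d_j(w)$.

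*Step 4 (bisection).* For $i\ne j$ we have $d_i(w)\in[0,x_i^{(j)}]$. In each bisection query, the largest utility among the targets other than $i$ is exactly $w$. Answer $i$ therefore shows that the midpoint is at most $d_i(w)$, and any other answer shows that it is at least $d_i(w)$. Hence $\|\hat x-x^\star\|_\infty\le(1+C^2)\varepsilon\le\delta$.

The total number of queries is at most $n\{\log(1+1/\varepsilon)+2+\log_2(1/\varepsilon)\}$. This is at most $3n\log(1/\varepsilon)$ because $1/\varepsilon\ge512$. $\square$

### B.2 Proof of Proposition 4

Either hypothesis on $j$ makes it active. Put $p^\star=x_j^\star$ and $\varphi_i(p)=v_i^{-1}(v_j(p))$. Each $\varphi_i$ has secant slopes in $[1/L,L]$, and $x_i^\star=\varphi_i(p^\star)_+$. For a query with $x_j=p$:

- answer $j$ implies $p\le p^\star$ and $x_i\ge\varphi_i(p)$ for all $i$;
- answer $i\ne j$ implies $x_i\le\varphi_i(p)$.

Also $0\le p^\star-p_0\le2Lg$ and $L\tau=\theta\mu\le\mu/2$.

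*Step 1 (variation of slopes).* Let $I\subseteq[p_0,p^\star]$ be an interval on which $\varphi_i\ge0$. Then $\varphi_i(I)\subseteq[0,1]$ has length at most $2L^2g$. A secant slope of $\varphi_i$ in $I$ is a secant slope of $v_j$ in $I$ divided by one of $v_i$ in $\varphi_i(I)$. Two such ratios differ by at most
$$
C\omega(2Lg)+C^3\omega(2L^2g)\le(2C^3+2C^7)\,\omega(g)\le\eta .
$$

*Step 2 (records are accurate).* We first check that $\varphi_i(p_0)\le z_i$. If $z_j\ge Lg$, then $p_0\le p^\star-Lg$, so $\varphi_i(p_0)\le x_i^\star-g\le z_i$. Otherwise $p_0=0$ and $j$ is a best response to $0$, so $\varphi_i(0)\le0$.

No coordinate of $x$ decreases during the phase, and each later position $p$ is reached by an answer $j$ at $p-\tau$. Therefore, at all times,
$$
\varphi_i(p)\le x_i+L\tau\qquad(i\ne j). \tag{2}
$$
In particular, every record satisfies
$$
0\le x_i\le\varphi_i(p)\le x_i+L\tau. \tag{3}
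$$
A record raises $x_i$ by $\mu>L\tau$, so each target is recorded at most once per position. The position advances only when $p\le p^\star$. Hence the phase stops, at some position $\hat p\le p^\star+\tau$, and all earlier positions are at most $p^\star$.

*Step 3 (slopes are estimated from below).* Suppose that $i$ is recorded at $p\le p^\star$ and has a previous record at $p'$. Let $\beta_0$ be the secant slope of $\varphi_i$ on $[p',p]$. By (3),
$$
\beta_0-\frac{2L\tau}{p-p'}-\eta\le\lambda\le(\beta_0-\eta)_+\le L .
$$
Step 1 applies on $[p',p^\star]$. So every secant slope $\beta$ of $\varphi_i$ in $[p,p^\star]$ satisfies
$$
0\le\beta-\lambda\le2\eta+\frac{2L\tau}{p-p'} . \tag{4}
$$
The left inequality also holds for a first record, where $\lambda=0$. In both cases the new rule obeys
$$
c_i\le\varphi_i+\mu\quad\text{on }[p,p^\star]. \tag{5}
$$

*Step 4 (the output).* Let $x\notin X$ be the final vector. A target $i\ne j$ without a record has $x_i=z_i\le x_i^\star$. A target with a record has
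$$
x_i\le\varphi_i(\hat p)+2\mu. \tag{6}
$$
If its last record is at $\hat p$, this follows from (3). Otherwise it follows from (5) at $\hat p-\tau$ and $\lambda\le L$.

If $\hat p+2L\mu\le p^\star$, then (6) would give $x\le x^\star$, contradicting $x\notin X$. Thus $\hat p-\tau\le p^\star<\hat p+2L\mu$. Combining this with (2) and (6) gives
$$
x-3\mu\mathbf 1\le x^\star\le x+(2L^2+1)\mu\mathbf 1 .
$$
The output is therefore a bracket of width at most $(2L^2+4)\mu\le\theta g$.

*Step 5 (counting answers).* Target $j$ answers at most $1+2Lg/\tau=1+6L^4/\theta^2$ queries.

Fix $i\neq j$. Discard a possible record at $\hat p$, and let $\Delta_1,\Delta_2,\dots$ be the gaps between the positions of its remaining records. Let $\beta_k$ be the secant slope of $\varphi_i$ across the $k$th gap, and $\lambda_k$ the slope of the rule used there. By (3), the rule starts at least $\mu-L\tau$ above $\varphi_i$ and ends at or below it. Hence
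$$
(\beta_k-\lambda_k)\Delta_k\ge\mu/2 .
$$
This gives $\Delta_k\ge\mu/(2L)$ for every $k$. For $k\ge2$, (4) then gives $\beta_k-\lambda_k\le2\eta+4L\theta$, so $\Delta_k\ge\mu/(4\eta+8L\theta)$. The gaps sum to at most $2Lg$, so target $i$ answers at most
$$
3+24L^3(\eta/\theta+2L)=O_C(1+\omega(g)/\theta)
$$
queries. $\square$

### B.3 Upper bounds in Theorems 3 and 5

*Number of phases.* Start from the $1$-bracket $z=0$. At width $g$, run Algorithm 2 with
$$
\theta(g)=\min\{1/2,\ \max\{\omega(g),b(g)\}\},
$$
where $b(g)=n^{-1/2}$ for Theorem 3 and $b(g)=(g/n)^{1/2}$ for Theorem 5.

In both cases $\theta(r)/r$ is nonincreasing, so $\theta(r)\ge\theta(g)^2$ on $[\theta(g)g,g]$. The integral of $1/\{r\log(1/\theta(r))\}$ over that interval is therefore at least $1/2$. Since $e+y\le\max\{2,y\}^3$ for $y\ge0$, the number of phases needed to reach width $\gamma\le1$ is at most
$$
1+2\int_\gamma^1\frac{dr}{r\log(1/\theta(r))}
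\le1+6J_\omega(\gamma)+2\int_\gamma^1\frac{dr}{r\log(1/b(r))}. \tag{7}
$$
Note also that $\omega(g)/\theta(g)\le2C$.

*Queries.* Query $x=0$ once and use its answer as $j$ in every phase. By Proposition 4, each phase makes $O_C(n)$ queries. For $\gamma=\delta$, the last integral in (7) equals $2\log(1/\delta)/\log n$. This proves the upper bound in Theorem 3.

*Regret.* While $g>W/(2L)$, choose $j$ in the same way. There are $O_{C,W}(1)$ such phases, each with $O_{C,W}(n)$ queries.

Once $g\le W/(2L)$, inactive targets have $z_i=0$, and active targets have $z_i\ge W-g\ge(L+1)g$. The active set is therefore known. In each phase choose an active $j$ maximizing $u_j(z_j)$, so that $u_j(z_j)\ge\mathrm{OPT}-Cg$. The phase has $O_C(n/g)$ rounds answered by $j$, each with regret at most $C(L+1)g$. It has $O_C(n)$ other rounds, each with regret at most $1$. Its total regret is $O_C(n)$.

Stop when $g\le\min\{n/T,W/(2L)\}$, and choose $j$ by the same rule. From then on, play $z$ with coordinate $j$ lowered to $p=z_j-(L+1)g$. For $i\ne j$ we have $\varphi_i(p)<x_i^\star-g\le z_i$, so $j$ is the unique best response. These rounds cost at most $TC(L+2)g=O_C(n)$ in total.

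For $\gamma=n/T$, the last integral in (7) equals $2\log(\log T/\log n)$. Reaching the stopping width takes $O_{C,W}(1)$ further phases. If the horizon ends earlier, the regret is only smaller. This proves the upper bound in Theorem 5. $\square$

## C Proofs of the Lower Bounds

Each bound is proved for deterministic algorithms against a random instance. Averaging over an algorithm's random choices extends it to randomized algorithms.

### C.1 The hard instances

Put $m=\lfloor(n-1)/2\rfloor\ge n/4$. There is a target $0$ and there are $m$ pairs of targets $(j,+),(j,-)$. If one target is left over, give it utility $(1-x)/4$. It is inactive in all instances below and is omitted from sums. Take $X=X_R$ and $a=R/(2m+1)$. Unless stated otherwise $R=m$, so $1/3\le a\le1/2$.

**Scales.** With $\bar\omega=\min\{1,\omega\}$, define
$$
h_0=a/5,\qquad s_{k+1}=h_k/3,\qquad h_{k+1}=\bar\omega(s_{k+1})\,s_{k+1}/200 .
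$$
Then $h_{k+1}\le h_k/600$ and $\sum_kh_k\le a/4$. A modulus is either identically zero or everywhere positive. In the first case $J_\omega=0$, we set $h_k=s_{k+1}=0$ for $k\ge1$, and only $k=0$ is used.

In the second case,
$$
J_\omega(s_k)\le8k\qquad(k\ge1). \tag{8}
$$
Indeed, $J_\omega(s_1)\le\log45$, and the interval $[s_{k+1},s_k]$ contributes at most
$$
\frac{\log(600/\bar\omega(s_k))}{\log(e+1/\omega(s_k))}\le1+\log600<8 .
$$

**Utilities.** Let $\chi$ equal $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, joined by the cubic that makes it continuously differentiable. Then $|\chi'|\le3$ and $\chi'$ is $24$-Lipschitz. Put $\psi_0\equiv h_0$, and $\psi_k(s)=h_k\chi(s/s_k)$ for $k\ge1$.

Fix $K\ge0$ and draw independent uniform signs $\sigma_{jk}$ for $1\le j\le m$ and $0\le k\le K$. Define
$$
\xi_j(s)=\sum_{k=0}^K\sigma_{jk}\psi_k(s),\qquad D_0(s)=a-s,\qquad D_{j,\pm}(s)=a-s\pm\xi_j(s),
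$$
and set $v_i(x)=\{1+D_i^{-1}(x)\}/2$. Call $D_i^{-1}(x_i)$ the *level* of target $i$. The attacker chooses a target of largest level, and we call that level the level of the query.

**Admissibility.** The derivatives $\psi_k'$, $k\ge1$, have disjoint supports $[s_k/2,s_k]$ and are bounded by $3/200$. So $D_i'\in[-3/2,-1/2]$ and $v_i'\in[-1,-1/3]$. Levels lie in $[-1,5/8]$, so utilities lie in $[0,1]$. For $|s-s'|\le r$,
$$
|\psi_k'(s)-\psi_k'(s')|\le\tfrac{24}{200}\,\bar\omega(s_k)\min\{1,r/s_k\}\le\tfrac{24}{200}\,\bar\omega(r),
$$
and at most two values of $k$ contribute. Since $v_i'=1/(2D_i')$ and $D_i^{-1}$ is $2$-Lipschitz, $v_i'$ varies by at most $\frac{96}{200}\bar\omega(2r)\le\omega(r)$ on an interval of length $r$. The utilities therefore have modulus $\omega$.

**Equilibrium.** The perturbations cancel within each pair:
$$
\sum_iD_i(s)=R-(2m+1)s. \tag{9}
$$
Hence $w^\star=1/2$, $x_0^\star=a$, and $x^\star_{j,\pm}=a\pm\sum_k\sigma_{jk}h_k$. These coordinates are at least $3a/4\ge1/4$, so the width assumption holds.

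### C.2 Exposing the signs

We answer queries while exposing signs only as needed. In *stage $k$*, all signs of index below $k$ are exposed, some of index $k$ may be exposed, and all others are hidden. The process starts in stage $0$.

On $[s_{k+1},\infty)$, the functions $\psi_{k+1},\psi_{k+2},\dots$ vanish. So in stage $k$, the sign $\sigma_{jk}$ determines whether a target in pair $j$ has level at least $s_{k+1}$, and it determines that level if so.

Given a query, a *candidate* is a paired target together with a still possible value of its sign $\sigma_{jk}$ under which its level is at least $s_{k+1}$. Target $0$ is also a candidate if its level is at least $s_{k+1}$. Repeat the following until the query is answered.

1. If there is no candidate, stage $k$ is *complete*. Expose its remaining signs and enter stage $k+1$. After stage $K$ is complete, answer all queries directly.
2. Otherwise take the candidate of largest level, breaking ties by target index. If it is target $0$ or its sign is exposed, answer with it.
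3. If its sign is hidden, *test* the candidate by exposing that sign. If the sign has the candidate's value, answer with that target. If not, return to step 1.

Every target whose true level is at least $s_{k+1}$ appears among the candidates with its true sign, so the answers are correct. Given everything exposed so far, the hidden signs remain independent and uniform.

**Lemma 6 (Exposure).** *Over any bounded number of queries, let $N$ be the number of tests and $M$ the number of answers other than $0$. Then $\mathbb EN\le2\,\mathbb EM$. Every completed stage contains at least $m/2$ tests.*

*Proof.* Given the past, each test succeeds with probability $1/2$. A success ends the current query with an answer other than $0$. This proves the first claim.

Suppose the query $x$ completes stage $k$, and put $s=s_{k+1}$. Then $\psi_k(s)=h_k=3s$. As there is no candidate, $x_i>D_i(s)$ for every target and every still possible value of its sign. Every pair therefore has total coverage above $2(a-s)$. A pair with a hidden sign has total coverage above $2(a-s)+2h_k$, since each member must be covered against its own worse sign. If $H$ signs of index $k$ are hidden, then
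$$
R\ge\sum_ix_i>R-(2m+1)s+6sH .
$$
Thus $H<(2m+1)/6\le m/2$. $\square$

### C.3 Lower bounds in Theorems 2 and 3

*Step 1 (one layer at a time).* Suppose $h_K>\delta$, and consider a $q$-query algorithm. If $N<(K+1)m/2$, Lemma 6 shows that some sign $\sigma_{jK}$ is still hidden. Changing it moves $x^\star_{j,+}$ by $2h_K>2\delta$, so the conditional probability of success is at most $1/2$.

Success with probability $2/3$ therefore requires $\Pr\{N\ge(K+1)m/2\}\ge1/3$. Since $\mathbb EN\le2q$,$$
q\ge(K+1)m/12. \tag{10}
$$

As $h_0\ge1/15>\delta$, there is a largest $K\ge0$ with $h_K>\delta$. For that $K$ we have $s_{K+2}<\delta$, so (8) gives $J_\omega(\delta)\le16(K+1)$. Hence
$$
q\ge c\,n\{1+J_\omega(\delta)\}. \tag{11}
$$

*Step 2 (the counting term).* This is the argument of HLNW. Replace the functions $\xi_j$ by independent constants, uniform on a maximal grid of spacing $3\delta$ in $[-a/5,a/5]$. The utilities are then affine. The grid has at least $1/(23\delta)$ points, there are at most $n^q$ transcripts, and each output is correct for at most one instance. Hence $n^q\ge\frac23(23\delta)^{-m}$, which gives
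$$
q\ge\frac{m\log(1/\delta)}{\log n}-O(n).
$$
Together with (11), this proves the lower bound in Theorem 3.

*Step 3 (identical resources).* Take $\omega\equiv C$, so that $h_k=(a/5)600^{-k}$. Then (10) gives the claim of Theorem 2 for $R=m$. Admissibility, Lemma 6 and (10) also hold for $R=1$. In that case $a\ge1/n$, so $h_0>\delta$ whenever $\delta\le1/(6n)$, and (10) gives the single-resource claim.

*Step 4 (dependence on $C$).* Keep $\omega\equiv C$ and $a=m/(2m+1)$, and make three changes to the instance.

- Exempt target $0$ from the budget, so that $X=\{x\in[0,1]^n:\sum_{i\ne0}x_i\le2ma\}$.
- Give it utility $v_0(x)=1/2+(1/2-x)/C$, that is, $D_0(s)=(1-Cs)/2$.
- Add $B\psi_{K+1}(s)$ to every $D_{j,\pm}(s)$, for one further uniform bit $B\in\{0,1\}$.

The slope and range bounds still hold. The added term vanishes for $s\ge s_{K+1}$, so $B$ stays hidden until stage $K$ is complete. Lemma 6 holds as before, with the budget inequality $2ma>2m(a-s)+6sH$.

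The paired targets now require total coverage $2m\{a-s+B\psi_{K+1}(s)\}$ at level $s$. The equilibrium level is therefore $Bh_{K+1}$, and
$$
x_0^\star=\tfrac12(1-CBh_{K+1})_+ .
$$
If $Ch_{K+1}>4\delta$, the two values of $x_0^\star$ differ by more than $2\delta$. A successful algorithm must then complete stage $K$ with probability at least $1/3$, which again gives (10).

Take the largest such $K$ if one exists, and use (11) otherwise. This gives
$$
Q(\delta)\ge c\,n\max\Big\{1,\ \log_{600}\frac{C}{60\delta}-1\Big\}\ge c'\,n\log(C/\delta),
$$
which proves Theorem 2. $\square$

### C.4 Lower bound in Theorem 5

Use the instances of Appendix C.1, with $u_0(x)=(1+x)/2$ and $u_i(x)=x/4$ for $i\neq0$. Then $\mathrm{OPT}=(1+a)/2\ge2/3$. Consider a query of level $s\in[0,5/8]$ with answer $y$. Its regret is $s/2$ if $y=0$, and at least $5/12$ otherwise. In either case the regret is at least
$$
\max\{s/2,\ \tfrac13\mathbf 1\{y\neq0\}\}. \tag{12}
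$$

*Step 1 (the first two terms).* Let $K\ge0$ be the largest index with $s_{K+1}\ge s_1\sqrt{n/T}$. Then $K+1\le600^K\le\sqrt{T/n}$.

If stage $K$ is completed within $T$ rounds with probability at least $1/2$, then Lemma 6 and (12) give expected regret at least $(K+1)m/24$. Otherwise, with probability at least $1/2$, every query has level at least $s_{K+1}$. The expected regret is then at least
$$
Ts_{K+1}/4\ge s_1\sqrt{nT}/4\ge n(K+1)/180 .
$$

Monotonicity of $\omega$ gives $J_\omega(\gamma^2)\le2J_\omega(\gamma)$ for $\gamma\le1$. Since $s_{K+2}<\sqrt{n/T}$, (8) gives $J_\omega(n/T)\le32(K+1)$. Hence
$$
\mathcal R_\omega(T)\ge c\,n\{1+J_\omega(n/T)\}. \tag{13}
$$

*Step 2 (small regret requires information).* Now let the $\xi_j$ be independent constants, uniform on $[-a/5,a/5]$. These affine instances satisfy the width assumption, (9) and (12). Let $\rho$ be the expected total regret, and let $y_1,\dots,y_T$ be the answers.

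At a query of level $s$, the surpluses $x_i-D_i(s)$ are nonnegative, and by (9) they sum to at most $3ms$. The estimate $\hat\xi_j=(x_{j,+}-x_{j,-})/2$ therefore has $\|\hat\xi-\xi\|_1\le3ms/2$. By (12), the average $\bar\xi$ of these estimates over the first $t$ rounds satisfies
$$
\mathbb E\|\bar\xi-\xi\|_1\le3m\rho/t .
$$
A random vector in $\mathbb R^m$ with expected $\ell_1$ norm at most $mb$ has differential entropy at most $m\log(2eb)$. The vector $\xi$ has differential entropy $m\log(2a/5)$, and $\bar\xi$ is a function of the answers. Therefore
$$
I(\xi;y_1,\dots,y_t)\ge m\log\frac{t}{125\rho}. \tag{14}
$$

*Step 3 (information requires costly answers).* Put $\pi_l=\Pr\{y_l\ne0\}$. The inequality $\pi\log(e/\pi)\le\pi\log(1/b)+b$, with $b=l^{-2}$, bounds the entropy of the $l$th answer:
$$
H(y_l)\le\pi_l\log(en/\pi_l)\le\pi_l\log(nl^2)+l^{-2}.
$$
Together with (14), this gives
$$
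2+\sum_{l\le t}\pi_l\log(nl^2)\ge m\log\frac{t}{125\rho}\qquad(t\le T). \tag{15}
$$

*Step 4 (summing over time scales).* Let $P=\lfloor\log_2(\log T/\log n)\rfloor$. It remains to show that $\mathcal R_\omega(T)\ge c\,nP$. By (13) we may assume that $P$ exceeds a large universal constant. We may also assume that $\rho\le nP$.

Put $t_{-1}=0$, and for $0\le k\le P$ put $t_k=n^{2^k}$ and $M_k=\sum_{t_{k-1}<l\le t_k}\pi_l$. For $l\le t_k$ we have $\log(nl^2)\le3\cdot2^k\log n$. For $P/2\le k\le P$, the right side of (15) at $t=t_k$ is at least $2+m2^{k-1}\log n$. Hence
$$
\sum_{i=0}^k2^{i-k}M_i\ge m/6\qquad(P/2\le k\le P).
$$
Summing over these $k$ gives $2\sum_iM_i\ge Pm/12$. By (12), $\rho\ge Pm/72$. Together with (13), this proves the lower bound in Theorem 5. $\square$
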